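# The price of causality in locating moving service facilities

Claude

*Autonomous unpublished manuscript*

**Abstract** In the dynamic location model of Puerto and Rodríguez-Chía, clients and facilities are trajectories in $L^p$, and the optimal position of a facility depends on the future of the demand. We study how much is lost, in the worst case, when $k$ interacting facilities must be steered in real time, for $1<p<\infty$. For the Weber objective with time-dependent weights, the best competitive ratio is $(1+o(1))p^{-1/p}(\ln k)^{1-1/p}$, and a causal Weiszfeld type algorithm attains it. The order is the same if only the demand intensities vary. The loss is unbounded even when all weights are constant and the clients move on a line. In that case it is at least of order $(\ln k/\ln\ln k)^{(1-1/p)/3}$, although the exact exponent remains open. For $D$ periods of equal length and networks of arbitrary size, it is exactly $D^{1-1/p}$. For the $\ell_r$ norm of the weighted distances, $1<r<\infty$, we find the exact ratio over networks of arbitrary size. It is finite, whereas rules without memory have unbounded ratio unless $r=p$.

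**Keywords** Location · Multifacility Weber problem · Weiszfeld algorithm · Competitive analysis

## 1 Introduction

A continuous location problem asks where to place some service facilities so that a given function of their distances to the clients is as small as possible. If the clients move, both the data and the solution become trajectories. Early models of this type are due to Abdel-Malek (1985) and to Drezner and Wesolowsky (1991). Puerto and Rodríguez-Chía (1999, 2006) measured the distance between trajectories with the norm of $L^p$, and treated the resulting single facility problem by a Weiszfeld (1937) iteration in that space. In the second paper they showed that solving the static problem at each instant does not in general give the optimal trajectory. They also proposed the multifacility problem as a next step.

Their finding has a practical consequence. Each step of their iteration uses distances over the whole horizon, so the position prescribed for today depends on where the clients will be tomorrow. A facility that actually moves must be steered with the information available at the time. We call the best guaranteed ratio between its cost and the optimum in hindsight the *price of causality*. For one facility, the Weber objective and constant weights, this price is at most 2.

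We consider $k$ facilities that interact with the clients and with each other, as in the classical multifacility problem (Eyster et al. 1973; Francis et al. 1992). Let $1<p<\infty$ and $1/p+1/q=1$. We prove the following worst-case results.

(1) For the Weber objective with time-dependent weights, the price of causality is $(1+o(1))p^{-1/p}(\ln k)^{1/q}$. The upper bound does not depend on the number of clients, the dimension, the horizon or the weights. If only the demand intensities vary, the price is still of order $(\ln k)^{1/q}$.

(2) For the Weber objective with constant weights, the price is unbounded, already on the line. It is at least of order $(\ln k/\ln\ln k)^{1/(3q)}$. For $D$ periods of equal length, its supremum over all networks is exactly $D^{1/q}$.

(3) For the $\ell_r$ norm of the weighted distances, $1<r<\infty$, the supremum of the price over all networks, with constant weights or not, is
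$$
\Gamma(p,r)=\frac rp\left(\frac{p-1}{r-1}\right)^{1/q}. \tag{1}
$$

(4) For $1\le r<\infty$ and $r\neq p$, rules that use only the present data admit no bound valid for all networks, even with constant weights.

The main difficulty is the case of constant weights. Every client is then visible and charged for at all times, so the data seem unable to hide anything from the facilities. Theorem 4.1 shows that a fixed network, built from an arrangement of hyperplanes, can nevertheless simulate any finite online allocation problem with arbitrarily small distortion.

Other real-time location models bound the speed of the facility (Bespamyatnikh et al. 2000) or charge for its movement (de Keijzer and Wojtczak 2021). Here movement is free, and the loss comes only from the way distances are aggregated over time. For one facility on the line, the pointwise Weber solution is a coordinate-wise median, whose approximation ratio is constant (Gravin and Jia 2025).

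The closest algorithmic work that we know is that of Nagarajan and Shen (2017) on online covering with sums of norms. Written with one constraint per path, a $D$-period Weber problem on the line falls within their framework. Their bound is then logarithmic in $k$, in $D$ and in the spread of the coefficients. Theorem 3.1 removes the last two dependences and has the optimal exponent and leading constant. Kesselheim et al. (2024, 2026) develop general methods for online problems with norm objectives. Lower bounds for such problems rely on freely chosen constraints, which a network with constant weights does not offer.

We borrow several ideas. The additive term in our update comes from online covering (Buchbinder and Naor 2009; Gupta and Nagarajan 2014). The analysis for $r>1$ is in the spirit of greedy load balancing (Awerbuch et al. 1995). The hard allocation problems are variants of those of Azar et al. (1995) and Alon et al. (2009). Extracting a linear object from a nonlinear extension by averaging goes back to Lindenstrauss (1964) and Johnson et al. (1986).

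Section 2 formulates the model. Section 3 presents the algorithm and its guarantees. Section 4 constructs networks that simulate allocation problems, and Section 5 uses them to prove the lower bounds. Section 6 lists what remains open.

## 2 Model formulation and preliminary results

Let $I=[0,T]$, let $|\cdot|$ be the $\ell_p$ norm of $\mathbb R^m$, and let $X_p=L^p(I,\mathbb R^m)$ with norm $\|x\|_p=(\int_I|x(t)|^p\,dt)^{1/p}$. A *network* consists of a finite nonempty set $A$ of clients, a set of $k$ facilities, and a finite set $E$ of links. A link $e$ has two ends $e^-$ and $e^+$, at least one of which is a facility. It also has a bounded measurable weight $w_e:I\to[0,\infty)$.

Client $i$ follows a trajectory $a_i\in X_p$. Given facility trajectories $x\in X_p^k$, put $z=(a,x)$ and
$$
u_e(t)=w_e(t)\big(z_{e^+}(t)-z_{e^-}(t)\big).
$$
For $1\le r<\infty$, we consider the problem
$$
f_r^*=\inf_{x\in X_p^k}f_r(x),\qquad f_r(x)=\Big(\sum_{e\in E}\|u_e\|_p^r\Big)^{1/r}. \tag{2}
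$$
The case $r=1$ is the Weber objective. For $k=1$ and constant weights, (2) is the model of Puerto and Rodríguez-Chía (2006), with a weighted $\ell_r$ norm as globalizing function. When $y\in X_p^k$ is a second solution, we write $v_e$ for its link vectors.

The weights are called *constant* if they are fixed numbers, known in advance. They are *seasonal* if only the weights of links to clients may change, and *variable* if all may change. The *data* are the client trajectories together with the changing weights. We speak of *$D$-period data* if $T=D$ and the data are constant on each period $(t-1,t)$, $t=1,\dots,D$.

**Definition 2.1** A *rule* assigns some $x\in X_p^k$ to all data. It is *causal* if, for each $t$, data that agree almost everywhere on $[0,t]$ give trajectories that agree almost everywhere on $[0,t]$. It is *pointwise* if $x(t)$ is a function of $t$, $a(t)$ and $w(t)$. It is *$R$-competitive* if there is a constant $R_0$ such that $f_r(x)\le Rf_r^*+R_0$ for all data.

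The *price of causality* of a network is the infimum of the $R$ for which an $R$-competitive causal rule exists. Its suprema over all networks with at most $k$ facilities, and over all $m$ and $T$, are denoted by
$$
P_r^{\rm c}(k)\le P_r^{\rm s}(k)\le P_r^{\rm v}(k)
$$
for constant, seasonal and variable weights, respectively. Our algorithm makes $R_0$ as small as desired, while our lower bounds allow any $R_0$.

*Example 2.1* Let $k=r=1$ and let the weights be constant. The weighted centre of mass $x$ satisfies $(\sum_iw_i)\|x-y\|_p\le f_1(y)$ for every $y$. Hence it is 2-competitive.

Some loss is unavoidable. Take $p=2$, $m=1$, two periods and four clients of unit weight. In the first period, two clients are at $1$ and two at $-1$. By symmetry, assume that the mean position of the facility in this period is $\xi\ge0$. In the second period, the first pair splits to $\pm\sqrt8$ and the other pair moves to $0$. The cost is at least
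$$
2(1+\xi)+2\sqrt{(1-\xi)^2+8}\ \ge\ 2(1+\xi)+\tfrac23(9-\xi)\ \ge\ 8 .
$$
The trajectory with values $-1$ and $0$ costs $4\sqrt3$. Scaling the data eliminates $R_0$, so the price is at least $2/\sqrt3$.

Our first result bounds the loss of the pointwise solution.

**Proposition 2.1** *For $r=1$ and $D$-period data, the rule that minimizes $\sum_e|u_e(t)|$ in each period satisfies $f_1(x)\le D^{1/q}f_1^*$.*

*Proof* For every $y$, Hölder's inequality gives
$$
\sum_e\|u_e\|_p\le\int_0^D\sum_e|u_e(t)|\,dt\le\int_0^D\sum_e|v_e(t)|\,dt\le D^{1/q}f_1(y).\qquad\square
$$

The algorithm will solve, at each instant, the static problem
$$
\min_{x(t)\in(\mathbb R^m)^k}\ \sum_{e\in E}\lambda_e|u_e(t)|^p \tag{3}
$$
with suitable multipliers $\lambda_e>0$. We always select the minimizer of least Euclidean norm. A *chain* $\gamma$ consists of a coordinate $l\in\{1,\dots,m\}$ and a path from a client to a client whose inner vertices are distinct facilities. A chain has at most $k+1$ links.

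**Lemma 2.1** *The selected minimizer of (3) satisfies $|x_j|\le\sum_{i\in A}|a_i|$ for every facility $j$. There are numbers $\psi_\gamma\ge0$ such that*
$$
\sum_\gamma\psi_\gamma=\sum_{e\in E}\lambda_e|u_e|^p
$$
*and, for every other placement $y$ and every $E'\subset E$,*
$$
\sum_{\gamma\subset E'}\psi_\gamma\le\sum_{e\in E'}\lambda_e|u_e|^{p-1}|v_e|. \tag{4}
$$
*The minimizer and the $\psi_\gamma$ are Borel functions of $(a(t),w(t),\lambda)$.*

The proof is a flow decomposition, and is given in the Appendix.

## 3 The causal Weiszfeld algorithm

Suppose that no $u_e$ vanishes identically at an optimal solution of (2). The optimality conditions then say that $x(t)$ solves (3) with $\lambda_e=\|u_e\|_p^{r-p}$. These norms involve the future. We replace each of them by a quantity $Z_e(t)$ computed from the past.

Fix $\varepsilon\in(0,1)$ and $\delta>0$. For $Z\ge\delta$, let $\hat Z$ be the largest of the numbers $\delta(1+\varepsilon)^j$, $j=0,1,\dots$, that does not exceed $Z$. The *causal Weiszfeld algorithm* starts with $Z_e(0)=\delta$. At time $t$, it places the facilities at the solution of (3) with
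$$
\lambda_e(t)=\hat Z_e(t)^{r-p}.
$$
If $r>1$, it updates $Z_e$ by
$$
(Z_e^p)'=|u_e|^p. \tag{5}
$$
If $r=1$, it uses instead
$$
pZ_e'=\lambda_e|u_e|^p+\varepsilon\pi_e,\qquad \pi_e=\frac1{k+1}\sum_{\gamma\ni e}\psi_\gamma. \tag{6}
$$
The term $\pi_e$ makes a little-used link more attractive whenever it lies on a costly chain.

For $k=r=1$ and $p=2$, the position $x(t)$ is the mean of the $a_i(t)$ with weights $w_i^2/\hat Z_i(t)$. This is Weiszfeld's formula, with smoothed past distances in place of total distances.

**Lemma 3.1** *The algorithm defines a causal rule, and $\|u_e\|_p\le Z_e(T)$ for every $e$.*

*Proof* As long as no $\hat Z_e$ changes, the right-hand sides of (5) and (6) are given measurable functions of the current data. Thus $Z_e$ is obtained by integration. By Lemma 2.1, and since $\lambda_e\le\delta^{1-p}$ when $r=1$, these functions are bounded by a fixed multiple of $(\sum_i|a_i(t)|)^p$. Hence the nondecreasing functions $Z_e$ are bounded, and the $\hat Z_e$ change finitely many times. This defines $x\in X_p^k$ causally.

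The last assertion is clear for (5). For (6) it follows from $(Z_e^p)'\ge(Z_e/\hat Z_e)^{p-1}|u_e|^p\ge|u_e|^p$. $\square$

**Theorem 3.1** *Let $r=1$ and $\Lambda=\ln\big(2(k+1)/\varepsilon^3\big)$. For every network with $k$ facilities and variable weights, the algorithm satisfies*
$$
f_1(x)\le\frac{1+\varepsilon}{1-\varepsilon}\Big(\varepsilon+\frac1p+p^{-1/p}\big((1+\varepsilon)\Lambda\big)^{1/q}\Big)f_1^*+|E|\delta .
$$
*In particular, $P_1^{\rm v}(k)\le(1+o(1))p^{-1/p}(\ln k)^{1/q}$ as $k\to\infty$.*

*Proof* Let $Q(t)=\sum_e\lambda_e|u_e|^p$ and $G=\int_IQ\,dt$. Since a chain has at most $k+1$ links, $\sum_e\pi_e\le Q$. Lemma 3.1 and (6) give
$$
f_1(x)\le|E|\delta+(1+\varepsilon)G/p. \tag{7}
$$

Fix $y\in X_p^k$ and put $Y_e=\|v_e\|_p$. At time $t$, call a link

- *low* if $Z_e(t)<\varepsilon^2Y_e/(k+1)$,
- *high* if $\hat Z_e(t)>Y_e/\varepsilon$,
- *medium* otherwise.

We separate the chains that contain a low link, and apply (4) to the others. This yields
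$$
Q\le(k+1)\sum_{e\ \rm low}\pi_e+\sum_{e\ \rm not\ low}\lambda_e|u_e|^{p-1}|v_e|. \tag{8}
$$
Links with $Y_e=0$ contribute nothing to the integral of the right-hand side, so we disregard them.

By (6), $\pi_e\le pZ_e'/\varepsilon$. While $e$ is low, $Z_e$ grows by at most $\varepsilon^2Y_e/(k+1)$. The low links therefore contribute at most $p\varepsilon f_1(y)$ to the integral of (8).

For a high link, $\lambda_e\le(\varepsilon/Y_e)^{p-1}$. Distinguishing whether $|v_e|\le\varepsilon|u_e|$, we get
$$
\lambda_e|u_e|^{p-1}|v_e|\le\varepsilon\lambda_e|u_e|^p+Y_e^{1-p}|v_e|^p .
$$
The high links therefore contribute at most $\varepsilon G+f_1(y)$.

Finally, let $J_e$ be the interval of times at which $e$ is medium. On $J_e$ we have $\varepsilon^2Y_e/(k+1)\le Z_e\le2Y_e/\varepsilon$. Since $(p-1)(q-1)=1$,
$$
\lambda_e^q|u_e|^p=\frac{\lambda_e|u_e|^p}{\hat Z_e}\le(1+\varepsilon)p\,\frac{Z_e'}{Z_e}.
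$$
Hölder's inequality then gives
$$
\int_{J_e}\lambda_e|u_e|^{p-1}|v_e|\,dt\le Y_e\Big(\int_{J_e}\lambda_e^q|u_e|^p\,dt\Big)^{1/q}\le Y_e\big((1+\varepsilon)p\Lambda\big)^{1/q}.
$$

Adding the three contributions, we obtain
$$
(1-\varepsilon)G\le\Big(p\varepsilon+1+\big((1+\varepsilon)p\Lambda\big)^{1/q}\Big)f_1(y).
$$
Together with (7), this proves the inequality. The choice $\varepsilon=1/\ln k$ gives the asymptotic bound. $\square$

For $r>1$, the dependence on $k$ disappears.

**Theorem 3.2** *Let $1<r<\infty$ and $\kappa=(1+\varepsilon)^{|r-p|}$. For every network with variable weights, the algorithm satisfies*
$$
f_r(x)\le\kappa\,\Gamma(p,r)f_r^*+|E|^{1/r}\delta .
$$

*Proof* Put $U=(\sum_eZ_e(T)^r)^{1/r}$ and $U_0=|E|^{1/r}\delta\le U$. Any two of the ratios $\lambda_e/Z_e^{r-p}$ differ by a factor of at most $\kappa$. Hence (5), and Lemma 2.1 with $E'=E$, give for every $y$
$$
U^r-U_0^r=\frac rp\int_I\sum_eZ_e^{r-p}|u_e|^p\,dt\le\kappa\frac rp\sum_e\int_IZ_e^{r-p}|u_e|^{p-1}|v_e|\,dt .
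$$
Since $(r-p)q+p=(r-1)q$, we have
$$
\int_IZ_e^{(r-p)q}|u_e|^p\,dt=p\int_IZ_e^{(r-1)q-1}Z_e'\,dt\le\frac{p-1}{r-1}Z_e(T)^{(r-1)q}.
$$
Applying Hölder's inequality first in $t$ and then in $e$, we find
$$
U^r-U_0^r\le\kappa\,\Gamma(p,r)\sum_e\|v_e\|_pZ_e(T)^{r-1}\le\kappa\,\Gamma(p,r)f_r(y)U^{r-1}.
$$
The left-hand side is at least $U^{r-1}(U-U_0)$, and $f_r(x)\le U$ by Lemma 3.1. $\square$

## 4 The simulation of allocation problems

All networks in this section and the next have $m=1$.

An *allocation problem* has resources $1,\dots,N$, nonempty sets $L_1,\dots,L_d$ whose union is $\{1,\dots,N\}$, and a finite family of scenarios. A *scenario* is a sequence of $D$ requests $(i_t,\beta_t)$, with $1\le i_t\le d$ and $\beta_t>0$. A *plan* for it is a real array $c=(c_s(t))$ such that
$$
\sum_{s\in L_{i_t}}c_s(t)=\beta_t,\qquad t=1,\dots,D. \tag{9}
$$
The cost of a plan is $C_r(c)=(\sum_s\|c_s\|_p^r)^{1/r}$, where $\|c_s\|_p^p=\sum_t|c_s(t)|^p$. The least cost for a scenario is denoted by $C_r^*$, and is positive.

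A *strategy* assigns a plan to each scenario in such a way that $c(t)$ depends only on the first $t$ requests. It is *memoryless* if $c(t)$ depends only on $t$ and the $t$-th request. Let $\rho$ be the infimum, over all strategies, of the largest ratio $C_r(c)/C_r^*$. Let $\rho_0$ be the same infimum over memoryless strategies.

Suppose that an array $\tilde c$ violates the $t$-th equation of (9) by $\eta(t)$. We *repair* it by subtracting $\eta(t)$ from the entry in period $t$ of the first resource of $L_{i_t}$. This gives a plan $c$ with
$$
C_r(c)\le C_r(\tilde c)+\sum_t|\eta(t)|. \tag{10}
$$

**Definition 4.1** Suppose that each request is assigned client positions and weights in a given network, so that each scenario becomes $D$-period data. The network *simulates* the allocation problem with distortion $\alpha_1\alpha_2$ if the following hold in every scenario.

(S1) $f_r^*\le\alpha_1C_r^*$.

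(S2) Each $x$ that is constant on periods yields a plan $c$ with $C_r(c)\le\alpha_2f_r(x)$, where $c(t)$ is determined by $x(t)$ and the $t$-th request.

**Lemma 4.1** *Suppose that a network simulates an allocation problem with distortion $\alpha$. If a causal rule is $R$-competitive on $D$-period data, then $R\ge\rho/\alpha$. If the rule is pointwise, then $R\ge\rho_0/\alpha$.*

*Proof* Multiply the client positions by $n$, apply the rule, and divide its output by $n$. Then replace each trajectory by its average over each period. By Jensen's inequality, this last step does not increase the cost, so $f_r(x)\le Rf_r^*+R_0/n$.

Now (S2) gives a strategy, memoryless if the rule is pointwise, with $C_r(c)\le\alpha RC_r^*+\alpha_2R_0/n$. There are finitely many scenarios, so letting $n\to\infty$ proves the claim. $\square$

Simulation is easy if links can be switched off.

**Lemma 4.2** *Let $r=1$. Every allocation problem is simulated with distortion 1 by a network with $2N$ facilities and variable weights. If all the $L_i$ are intervals of integers, it is also simulated with distortion 1 by a network with $N+1$ facilities and seasonal weights.*

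*Proof* We use two clients, placed at $0$ and $\beta_t$ in period $t$. Represent resource $s$ by a link of weight 1 between two facilities $s^-$ and $s^+$. Add links, called connectors, between all other pairs of facilities and between every client and every facility.

Let the requested set be $\{s_1<\dots<s_j\}$. Give weight $D$ to the connectors on the path
$$
\text{first client},\ s_1^-,\ s_1^+,\ s_2^-,\ \dots,\ s_j^+,\ \text{second client},
$$
and weight 0 to the other connectors. Given a plan, place the facilities of this path at the successive partial sums of $c_{s_1}(t),\dots,c_{s_j}(t)$, so that its connectors have length zero. Place the other facilities at $0$. This proves (S1) with $\alpha_1=1$.

Conversely, put $\tilde c_s=x_{s^+}-x_{s^-}$. Telescoping along the path shows that $|\eta(t)|\le D^{-1}\sum_e|u_e(t)|$, where the sum is over the connectors. Thus $\sum_t|\eta(t)|$ is at most the total cost of the connectors, and (10) gives (S2) with $\alpha_2=1$.

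In the case of intervals, take facilities $0,\dots,N$, and represent resource $s$ by a link of weight 1 between $s-1$ and $s$. The only connectors are the links to the clients. For the request $\{s,\dots,s'\}$, give weight $D$ to the connectors from the first client to facility $s-1$ and from the second client to facility $s'$, and weight 0 to the rest. The same arguments apply, with the facilities outside the requested interval placed at its nearer end. $\square$

With constant weights, the request must be encoded in the client positions alone. We represent each resource by families of parallel walls in a cube. The walls are oriented so that a segment parallel to the $i$-th axis crosses exactly the walls of the resources in $L_i$.

**Theorem 4.1** *Let $1\le r<\infty$ and $0<\varepsilon<1$. Every allocation problem with $d\ge2$ is simulated with distortion $(1+\varepsilon)^2$ by a network with constant weights and*
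$$
k\le\big(13N^2d^3D/\varepsilon^2\big)^d
$$
*facilities.*

*Proof* Put $W=2dD/\varepsilon$ and $K=\lceil WN/\varepsilon\rceil$. Let $M$ be a power of two with $d\le M<2d$. Take $d$ rows of a Hadamard matrix of order $M$. Their entries $\sigma_{i\nu}=\pm1$ satisfy
$$
\sum_{\nu=1}^M\sigma_{i\nu}\sigma_{i'\nu}=\begin{cases}M&\text{if }i=i',\\0&\text{otherwise.}\end{cases} \tag{11}
$$

*The arrangement.* A *type* is a pair $\tau=(s,\nu)$ with $1\le s\le N$ and $1\le\nu\le M$. Define the nonzero vector $h_\tau\in\mathbb R^d$ by $h_{\tau,i}=\sigma_{i\nu}$ if $s\in L_i$, and $h_{\tau,i}=0$ otherwise. Choose distinct numbers $\theta_\tau\in(0,1/2)$. The *walls* of type $\tau$ are the hyperplanes
$$
K\langle h_\tau,\xi\rangle+\theta_\tau\in\mathbb Z .
$$
Walls of two different types $\tau,\tau'$ could coincide only if $h_\tau=\pm h_{\tau'}$ and $\theta_\tau\mp\theta_{\tau'}$ were an integer. So all walls are distinct.

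The walls cut $(0,1)^d$ into convex cells. At most $NM(Kd+1)\le12N^2d^3D/\varepsilon^2$ of them meet the cube. Since $H$ hyperplanes determine at most $(H+1)^d$ cells, the number of cells obeys the stated bound.

A facet $F$ of a cell is *outer* if it lies on the boundary of the cube. Otherwise it is *inner*: it lies in exactly one wall, whose type it inherits, and it separates two cells. Write $|F|$ for its $(d-1)$-dimensional volume. The volumes of the outer facets add up to $2d$.

For an inner facet of type $\tau$, put $\mu_F=|F|/\langle h_\tau,h_\tau\rangle^{1/2}$. The projection of $F$ along the $i$-th axis has volume $\mu_F|h_{\tau,i}|$. If $h_{\tau,i}\ne0$, almost every segment crossing the cube parallel to that axis meets exactly $K$ walls of type $\tau$. Therefore
$$
\sum_{F\text{ of type }\tau}\mu_F=K. \tag{12}
$$

Let $x$ assign a number to each cell. For an inner facet $F$ of type $\tau$, let $\Delta_Fx$ be the jump of $x$ across $F$ in the direction of $h_\tau$. For an outer facet, let $x_F$ be the value in the adjacent cell. Add the jumps along each segment parallel to the $i$-th axis, and integrate over these segments. This gives
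$$
\sum_\tau h_{\tau,i}\sum_{F\text{ of type }\tau}\mu_F\Delta_Fx=\sum_{F\subset\{\xi_i=1\}}|F|x_F-\sum_{F\subset\{\xi_i=0\}}|F|x_F. \tag{13}
$$

*The network.* There is one facility for each cell and one client for each outer facet. An inner facet $F$ gives a link between its two cells, and an outer facet $F$ gives a link between its client and its cell. Their weights are defined by
$$
w_F^r=(MK)^{r-1}\mu_F\quad(F\text{ inner}),\qquad w_F^r=W^r\frac{|F|}{2d}\quad(F\text{ outer}).
$$
In period $t$, the client of $F$ is placed at $a_F(t)=\beta_t\xi^F_{i_t}$, where $\xi^F$ is the centroid of $F$.

*Proof of (S1).* Let $c$ be a plan. In period $t$, place the facility of the cell containing $\xi$ at
$$
y(\xi,t)=\frac1{MK}\sum_{s,\nu}\sigma_{i_t\nu}\,c_s(t)\,\big\lfloor K\langle h_{(s,\nu)},\xi\rangle+\theta_{(s,\nu)}\big\rfloor .
$$
This expression is constant on cells. Across a facet of type $(s,\nu)$, its jump has absolute value $|c_s(t)|/(MK)$. By (12), the inner links contribute exactly $C_r(c)^r$ to $f_r(y)^r$.

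Now replace each integer part by $K\langle h_{(s,\nu)},\xi\rangle$. This changes $y(\xi,t)$ by at most $K^{-1}\sum_s|c_s(t)|$. By (11) and (9), the new expression equals
$$
\sum_i\xi_i\sum_{s\in L_i}c_s(t)\,\frac1M\sum_\nu\sigma_{i_t\nu}\sigma_{i\nu}=\beta_t\xi_{i_t}.
$$
Letting $\xi$ tend to $\xi^F$ within its cell, we obtain for every outer facet
$$
\|y_F-a_F\|_p\le K^{-1}\sum_s\|c_s\|_p\le(N/K)\,C_r(c).
$$
Hence $f_r(y)\le(1+WN/K)C_r(c)\le(1+\varepsilon)C_r(c)$.

*Proof of (S2).* Let $x$ be constant on periods, and define
$$
\tilde c_s(t)=\sum_\nu\sigma_{i_t\nu}\sum_{F\text{ of type }(s,\nu)}\mu_F\Delta_Fx(t).
$$
By (12), the numbers $\mu_F$ in this double sum add up to $MK$. The inequalities of Minkowski and Hölder give
$$
\|\tilde c_s\|_p^r\le(MK)^{r-1}\sum_\nu\sum_{F\text{ of type }(s,\nu)}\mu_F\|\Delta_Fx\|_p^r .
$$
Summing over $s$, we get $C_r(\tilde c)\le f_r(x)$.

The sum $\sum_{s\in L_{i_t}}\tilde c_s(t)$ is the left-hand side of (13) for $i=i_t$. The clients of the face $\xi_{i_t}=1$ are at $\beta_t$, those of the opposite face are at $0$, and each face has volume 1. Thus $\tilde c$ violates (9) by an amount $\eta(t)$ with
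$$
|\eta(t)|\le\sum_{F\text{ outer}}|F|\,|x_F(t)-a_F(t)| .
$$
By Jensen's inequality,
$$
\sum_t|\eta(t)|\le D\sum_{F\text{ outer}}|F|\,\|x_F-a_F\|_p\le\frac{2dD}{W}f_r(x)=\varepsilon f_r(x).
$$
By (10), the repaired plan costs at most $(1+\varepsilon)f_r(x)$. Its entries in period $t$ depend only on $x(t)$ and the $t$-th request. $\square$

## 5 The optimality of the algorithm

It remains to supply hard allocation problems. We use two kinds.

**Lemma 5.1** *Let $r=1$ and let all $\beta_t$ equal 1. Suppose that in every scenario the $D$ requested sets have a common element. Suppose also that there is a distribution on the scenarios with the following property: given the first $t$ requests, each element of the $t$-th set belongs to no later set with probability at least $\chi$. Then $\rho\ge\chi D^{1/q}$.*

*Proof* Using only the common element gives $C_1^*\le D^{1/p}$. For any strategy, bound $\|c_s\|_p$ from below by $|c_s(t)|$, where $t$ is the last period whose set contains $s$, if there is one. Since $c(t)$ is determined by the first $t$ requests, (9) gives
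$$
\mathbb E\,C_1(c)\ge\chi\sum_t\mathbb E\sum_{s\in L_{i_t}}|c_s(t)|\ge\chi D.\qquad\square
$$

**Lemma 5.2** *For every $1\le r<\infty$, there are allocation problems with $N$ resources such that, as $N\to\infty$,*
$$
\rho\ge(1-o(1))\,p^{-1/p}(\ln N)^{1/q}\quad\text{if }r=1,\qquad \rho\ge(1-o(1))\,\Gamma(p,r)\quad\text{if }r>1.
$$

*Proof* Allow all nonempty sets of resources. Take $D=N$, and label the periods backwards by $j=N,\dots,1$. Put $b_j=j^{-1/p-1/r}$. There is one scenario for each permutation $\omega$ of the resources. In period $j$, it requests the amount $jb_j$ from the set $\{\omega(1),\dots,\omega(j)\}$. All scenarios have the same optimal cost.

Let $c^\omega$ be the plans of a strategy, and let $\bar c_s(j)$ be the average of $c^\omega_{\omega(s)}(j)$ over all $\omega$. For $s,s'\le j$, exchanging $\omega(s)$ and $\omega(s')$ leaves the requests of periods $N,\dots,j$ unchanged. Hence $\bar c_s(j)=\bar c_{s'}(j)$, and (9) gives $\bar c_s(j)=b_j$ for $s\le j$. It follows that
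$$
\|\bar c_s\|_p^p\ge\sum_{j=s}^Nj^{-1-p/r}\ge\frac rp\big(s^{-p/r}-(N+1)^{-p/r}\big).
$$
We sum over $s\le N/\ln N$ and use the convexity and symmetry of $C_r$. This gives
$$
\max_\omega C_r(c^\omega)\ge C_r(\bar c)\ge(1-o(1))(r/p)^{1/p}(\ln N)^{1/r}. \tag{14}
$$

Next we bound the optimal cost, taking $\omega$ to be the identity. If $r=1$, using only resource 1 costs at most $(1+\ln N)^{1/p}$. This proves the first assertion.

If $r>1$, put $\zeta=q(r-1)/r$ and
$$
c_s(j)=j^{1-\zeta}b_j\big(s^\zeta-(s-1)^\zeta\big)\quad\text{for }s\le j,
$$
with all other entries zero. This is a plan, by telescoping. Since $(p-1)\zeta=p-p/r$,
$$
\|c_s\|_p^p\le\big(s^\zeta-(s-1)^\zeta\big)^p\sum_{j=s}^\infty j^{-1-\zeta}.
$$
The right-hand side does not depend on $N$, and is asymptotic to $\zeta^{p-1}s^{-p/r}$ as $s\to\infty$. Thus $C_r^*\le(1+o(1))\zeta^{1/q}(\ln N)^{1/r}$. The second assertion follows from (14), because $(r/p)^{1/p}\zeta^{-1/q}=\Gamma(p,r)$. $\square$

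We can now determine the price of causality for the Weber objective with time-dependent weights.

**Theorem 5.1** *For fixed $1<p<\infty$, as $k\to\infty$,*
$$
P_1^{\rm v}(k)=(1+o(1))\,p^{-1/p}(\ln k)^{1/q}.
$$
*Moreover, $P_1^{\rm s}(k)\ge\frac12(\log_2k)^{1/q}$ for $k\ge2$, so that $P_1^{\rm s}(k)$ has order $(\ln k)^{1/q}$. Both lower bounds hold with two clients on a line.*

*Proof* The upper bounds follow from Theorem 3.1. The first lower bound follows from Lemmas 5.2, 4.2 and 4.1 with $N=\lfloor k/2\rfloor$.

For the second, let $D=1+\lfloor\log_2(k-1)\rfloor\ge\log_2k$ and $N=2^{D-1}$. The first request is the whole interval of resources. Each later request is the left or the right half of the previous one, with equal probabilities. Lemma 5.1 applies with $\chi=1/2$. By Lemma 4.2, the problem is simulated with seasonal weights and $N+1\le k$ facilities. Lemma 4.1 completes the proof. $\square$

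The next theorem shows that the bounded loss in Example 2.1 does not extend to an arbitrary number of facilities.

**Theorem 5.2** *Let $r=1$ and $1<p<\infty$.*

(1) *For every $D$ and every $R<D^{1/q}$, there is a network on the line with constant weights for which no causal rule is $R$-competitive on $D$-period data. Thus the bound of Proposition 2.1 is the best possible among all causal rules.*

(2) *For all sufficiently large $k$,*
$$
\frac1{11}\Big(\frac{\ln k}{\ln\ln k}\Big)^{1/(3q)}\le P_1^{\rm c}(k)\le(1+o(1))\,p^{-1/p}(\ln k)^{1/q}.
$$

*Proof* Fix an integer $b\ge2$. Let the resources be the $N=b^D$ words $s\in\{1,\dots,b\}^D$. Take the $d=bD$ sets $L_{t,i}=\{s:s_t=i\}$. The scenarios are also indexed by words $\omega$, and the $t$-th request of $\omega$ is for one unit from $L_{t,\omega_t}$. The resource $\omega$ belongs to all the requested sets.

For uniformly distributed $\omega$, Lemma 5.1 applies with $\chi=(1-1/b)^{D-1}$. By Theorem 4.1 and Lemma 4.1, we obtain a network with constant weights on which every $R$-competitive causal rule has
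$$
R\ge(1+\varepsilon)^{-2}(1-1/b)^{D-1}D^{1/q}.
$$
Letting $b\to\infty$ and $\varepsilon\to0$ proves (1).

For (2), take $b=D\ge2$ and $\varepsilon=1/2$. Then $R\ge D^{1/q}/7$. The logarithm of the number of facilities is at most
$$
D^2\ln\big(52D^{2D+7}\big)\le9D^3\ln D .
$$
For large $k$, the choice $D=\big\lfloor(\ln k/(3\ln\ln k))^{1/3}\big\rfloor$ makes this at most $\ln k$. Since $7\cdot3^{1/3}<11$, the lower bound follows. The upper bound follows from Theorem 3.1. $\square$

For $r>1$, constant weights are as hard as variable ones.

**Theorem 5.3** *For $1<p,r<\infty$,*
$$
\sup_kP_r^{\rm c}(k)=\sup_kP_r^{\rm v}(k)=\Gamma(p,r).
$$

*Proof* The upper bound follows from Theorem 3.2 as $\varepsilon\to0$. For the lower bound, apply Theorem 4.1 and Lemma 4.1 to the problems of Lemma 5.2. Then let $N\to\infty$ and $\varepsilon\to0$. $\square$

If $r=p$, problem (2) separates in time and the pointwise solution is optimal. Our last result shows that this is the only exponent for which memory can be dispensed with.

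**Theorem 5.4** *Let $1<p<\infty$, $1\le r<\infty$ and $r\ne p$. For every $R$, there is a network on the line with constant weights for which no pointwise rule is $R$-competitive.*

*For $r=1$ and every $D\ge2$, there is also a network with variable weights and $2D+2$ facilities on which every $R$-competitive pointwise rule has $R\ge\frac12D^{1/q}$.*

*Proof* Take $D+1$ resources and allow all pairs as sets. For each ordering $\omega(0),\dots,\omega(D)$ of the resources, let the $t$-th request be for one unit from $\{\omega(0),\omega(t)\}$. Always using $\omega(0)$, or always using $\omega(t)$, shows that $C_r^*\le\min\{D^{1/p},D^{1/r}\}$.

Let $\omega$ be uniformly distributed. Given only the $t$-th request, $\omega(0)$ is equally likely to be either member of the pair. Every memoryless strategy therefore has
$$
\mathbb E\,c_{\omega(0)}(t)=\mathbb E\,c_{\omega(t)}(t)=\tfrac12 .
$$
By convexity, its expected cost is at least $\frac12\max\{D^{1/p},D^{1/r}\}$. Hence $\rho_0\ge\frac12D^{|1/p-1/r|}$. Both assertions now follow from Lemma 4.1, using Theorem 4.1 for the first and Lemma 4.2 for the second. $\square$

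## 6 Final remarks

The gap between pointwise and dynamic solutions observed by Puerto and Rodríguez-Chía (2006) has two causes: ignoring the past and not knowing the future. For the Weber objective with variable weights, the results above separate them. A rule that ignores the past loses a power of $k$ in the worst case. Keeping one number per link reduces the loss to a power of $\ln k$, and no causal rule does asymptotically better. For $1<r<\infty$, the same amount of memory reduces the loss to the optimal constant (1).

Two questions remain open. For the Weber objective with constant weights, we have determined the exact dependence on the number of periods, but not on the number of facilities. Theorem 5.2 places the exponent of $\ln k$ between $1/(3q)$ and $1/q$. We also do not know the exact price for a single facility, for which Example 2.1 gives $2/\sqrt3\le P_1^{\rm c}(1)\le2$ when $p=2$.

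As in the original model, no speed limit has been imposed. The trajectories of the algorithm may jump when a multiplier changes. The lower bounds remain valid under any further restriction on the causal rule, as long as it is compared with the optimum of (2).

## Appendix

*Proof of Lemma 2.1* Problem (3) separates over the coordinates, so we fix a coordinate $l$. Truncating the positions of the facilities to the interval $[-\max_i|a_{i,l}|,\max_i|a_{i,l}|]$ increases no term of the objective. Hence a minimizer exists, and the minimizer of least norm lies in that interval. This gives the bound on $|x_j|$.

Add $1/n$ times the squared Euclidean norm to the objective. The resulting problem has a unique minimizer, which is continuous in $(a(t),w(t),\lambda)$. As $n\to\infty$, it converges to the selected minimizer. The latter is therefore a Borel function.

Direct each link with $u_{e,l}\neq0$ towards the end with the larger $l$-th coordinate, and give it the flow
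$$
\varphi_e=\lambda_ew_e|u_{e,l}|^{p-1}.
$$
The other links carry no flow. The optimality conditions of (3) say that flow is conserved at every facility. The coordinate increases strictly along directed links, so there are no directed cycles.

Let $\Phi(j)$ be the total flow leaving facility $j$. For a directed chain $\gamma$ in coordinate $l$, with links $e_0,\dots,e_n$ and inner vertices $j_1,\dots,j_n$, put
$$
\varphi_\gamma=\varphi_{e_0}\prod_{i=1}^n\frac{\varphi_{e_i}}{\Phi(j_i)} .
$$
Put $\varphi_\gamma=0$ for all other chains in this coordinate. These numbers describe the flow that leaves the clients and splits proportionally at each facility. Conservation and acyclicity give $\sum_{\gamma\ni e}\varphi_\gamma=\varphi_e$, where the sum is over chains in coordinate $l$.

For a directed chain, let $\ell_\gamma$ be the $l$-th coordinate of its last client minus that of its first client. Telescoping along the chain, first for $x$ and then for $y$, gives
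$$
\ell_\gamma=\sum_{e\in\gamma}\frac{|u_{e,l}|}{w_e}\le\sum_{e\in\gamma}\frac{|v_{e,l}|}{w_e}.
$$
Define $\psi_\gamma=\varphi_\gamma\ell_\gamma$ for directed chains, and $\psi_\gamma=0$ otherwise. These are Borel functions.

Multiplying the equality by $\varphi_\gamma$ and summing over all chains and coordinates gives $\sum_\gamma\psi_\gamma=\sum_e\lambda_e|u_e|^p$. In the same way, the inequality gives
$$
\sum_{\gamma\subset E'}\psi_\gamma\le\sum_{e\in E'}\lambda_e\sum_{l=1}^m|u_{e,l}|^{p-1}|v_{e,l}| .
$$
Hölder's inequality in $l$ yields (4). $\square$
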